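# Tight Size Bounds for Stable Winner-Take-All on Firing Rates in Spiking Networks without History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two auxiliary neurons let a stochastic spiking network choose one of $n$ steadily firing inputs. Lynch, Musco and Parter asked what is needed when the inputs fire at random with unknown rates, and the winner's rate must be within a constant factor of the largest. They reported a solution with $O(n\log n)$ auxiliary neurons and suggested that this many may be necessary.

We answer the question in their basic model, where neurons have no history. From any initial state, the network must reach a valid output within $t_c$ steps and keep its output valid for $t_s$ steps, with probability at least $1/2$. For rates in $[0,1]$, the optimal number of auxiliary neurons is $\Theta(n/\log t_c)$ whenever $t_c\ge n^{\Omega(1)}$ and $C\ln^2(nt_c)\le \ln t_s\le \min(n,t_c)^{1/12}$. Stability for just $(nt_c)^C$ steps already forces $\lfloor cn/\ln^3(nt_c)\rfloor$ neurons. The lower bounds allow every connection pattern, weight and spike probability function in the model.

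For rates bounded away from $1$, small networks can exploit correlations between neurons. With quasi-polynomial stability time and $n^{1/d}$ auxiliary neurons, $d$ a large constant, the optimal convergence time is $n^{\Theta(d)}$. With this stability time, $n^{o(1)}$ auxiliary neurons cannot converge in polynomial time, even on two fixed, sufficiently separated rates in $(0,1)$.

## 1 Background and Introduction to Results

A neuron observes the rest of a network through one weighted sum of spikes. The algorithmic study of neural networks asks how many such units a task requires, and how this number depends on the time available. We consider a task that appears throughout models of attention, decision making and competitive learning: finding the strongest of many noisy signals and holding on to the answer.

### 1.1 Spiking Neural Networks

We use the stochastic spiking neural network (SNN) model of Lynch, Musco and Parter [LMP19]. Time is discrete, and a neuron's firing probability is an increasing function of the weighted spikes it received in the previous step. Each neuron is either excitatory or inhibitory. Neurons have no other memory, so anything that the network remembers is stored in its current firing pattern.

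Networks must be *self-stabilizing*: they must work from every initial state. This lets them recover after a fault or a change of input.

### 1.2 The Winner-Take-All Problem

A winner-take-all (WTA) network has $n$ inputs, $n$ outputs and $\alpha$ auxiliary neurons. Within a convergence time $t_c$, it must reach a state in which a single output fires and identifies a strong input. Its output must then remain valid for a stability time $t_s$.

In *binary* WTA, each input fires always or never. Two auxiliary neurons give $t_c=O(\log n)$ with constant failure probability, for any $t_s$ [LMP17a, LMP19]. Those papers also prove lower bounds on convergence time for restricted architectures. Senge [Sen26] reports a tight bound for symmetric networks with two auxiliary neurons and long stability times.

In *non-binary* WTA, input $i$ fires independently at each step with an unknown probability $r_i$, and the winner must have nearly maximal rate. Su, Chang and Lynch [SCL19] obtain order-optimal decision time using neurons that each remember a window of past steps. Without such memory, the known solution uses $O(n\log n)$ auxiliary neurons [LMP17c].

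Section 6.1.2 of [LMP19] suggests that $\Omega(n\log n)$ neurons may be necessary, since a firing history seems to be needed for each input, and hence that sublinear networks may be impossible. We are not aware of a published size lower bound for this problem.

Memory alone cannot justify such a bound at polynomial running times. There are tradeoffs between memory and samples for finding a biased coordinate [Sha14]. But an ordinary algorithm can examine the inputs one at a time, using logarithmic memory and nearly linear time. A strong lower bound must use the way in which neurons read their inputs.

### 1.3 Our Contributions

Fix an approximation factor $\kappa>1$ and a floor $r_0\in(0,1)$ on the largest rate. The problem $\mathcal R$-WTA has rates in a set $\mathcal R\subseteq[0,1]$ and failure probability $\delta$ (Definition 2.2). Our main result determines the optimal network size up to a constant factor.

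> **Theorem 1.1 (Optimal Network Size).** Fix $\gamma>0$. There is a constant $C$ such that the following holds for all large $n$. Suppose that $\delta\le 1/2$ and
> $$t_c\ge n^\gamma,\qquad \ln t_s\ge C\ln^2(nt_c),\qquad \ln(t_s/\delta)\le\min(n,t_c)^{1/11}.$$
> Then the least number of auxiliary neurons in an SNN solving $[0,1]$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ is $\Theta(n/\log t_c)$.

For example, take $t_c=n^{\Theta(1)}$, $t_s=\lceil e^{\ln^3 n}\rceil$ and $\delta=1/2$. Passing from binary inputs to firing rates raises the cost from two auxiliary neurons to $\Theta(n/\log n)$. The suggested bound of $\Omega(n\log n)$ is too high, but the need for a nearly linear number of neurons is real.

The hard inputs for Theorem 1.1 include rates very close to $1$. Our second result describes what happens without them.

> **Theorem 1.2 (Rates Bounded Away From One).** Fix $0<p<q<1$ with $q>\kappa p$ and $q\ge r_0$. Let $\{p,q\}\subseteq\mathcal R\subseteq[0,q]$, $t_s=\lceil e^{\ln^3n}\rceil$ and $\delta=1/2$. For each fixed integer $d>1000$ and all large $n$, the least convergence time for $\mathcal R$-WTA with at most $n^{1/d}$ auxiliary neurons lies between $n^{d/500}$ and $n^{9d}$.

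#### 1.3.1 Network Constructions and Runtime Bounds

One neuron with an adjustable threshold can measure the rates of $k$ inputs in about $4^k$ steps. This gives networks with $O(n/k)$ neurons plus a small controller (Theorem 3.1). In particular, when $\log(t_s/\delta)$ is polylogarithmic in $n$, polylogarithmic convergence time is possible with $O(n/\log\log n)$ auxiliary neurons.

For rates bounded away from $1$, we connect each input to its own $d$-tuple of neurons, chosen from a pool of size $O(n^{1/d})$. The joint cumulants of the sums received by these neurons determine the rate of that input (Theorem 5.1).

#### 1.3.2 Lower Bounds

While the output is valid, the $n$ output neurons are unavailable for computation. Yet the network must keep checking its answer, since it may have been started in that state with different rates. We show that the auxiliary neurons must do this checking alone.

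We then show that background spikes leave each auxiliary neuron only $O(\log(nt_c))$ bits of resolution, whatever its real weights are. With too few such neurons, two rate vectors with different winners look alike (Theorem 4.1). For two fixed rates we combine this argument with moment matching (Theorem 5.2).

Several tools come from other areas.

- The resolution bound uses the Fourier approach to anticoncentration [Hal77] and an inequality of Regev and Stephens-Davidowitz [RS17]. Related comparisons between concentration, range and entropy of Bernoulli sums are studied in [JSS21, Li26]. We need a version at a positive scale, and prove it directly.
- Our treatment of the outputs uses the head-and-tail decomposition of [Mon90].
- Section 5 draws on maximal dissociated sets [TV09], entropy bounds on the effect of a shift [BDKY15], and moment matching for sums of indicators [DP15].

### 1.4 Road Map

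Section 2 defines the model and gives two general construction lemmas. Section 3 presents the network for arbitrary rates, and Section 4 proves the matching lower bound. Section 5 treats rates bounded away from $1$. Section 6 lists the remaining gaps.

## 2 Spiking Neural Network Model

The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $\kappa$, $r_0$ and any fixed rates $p,q$. Entropy is measured in nats, and $d_{TV}$ is total variation distance.

### 2.1 Network Structure and Dynamics

An SNN has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$ and $\alpha$ auxiliary neurons. It has real weights $w(v,u)$, biases $b(u)$, and a continuous nondecreasing function $f:\mathbb R\to[0,1]$ with limits $0$ and $1$. No edge enters an input. The outgoing weights of each neuron are all nonnegative or all nonpositive, and they are nonnegative for inputs and outputs.

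Given the spikes $v^t\in\{0,1\}$ at time $t$, each non-input neuron $u$ fires independently at time $t+1$ with probability $f\big(\sum_v w(v,u)v^t-b(u)\big)$.

For a rate vector $r\in[0,1]^n$, the input patterns $X^0,X^1,\dots$ are independent samples from $\mathbb P_r=\bigotimes_i\mathrm{Bernoulli}(r_i)$. The *state* $Z^t$ is the firing pattern of the non-input neurons. It is a Markov chain.

As in [LMP17b], we view neuronal noise as a random threshold. Let $w_u\in\mathbb R_{\ge0}^n$ list the weights from the inputs to $u$. Then
$$u^{t+1}=\mathbf 1\big[w_u\cdot X^t\ge\theta_u(Z^t)+\tau_u^t\big], \tag{1}$$
where $\theta_u$ is a fixed function of the state and the $\tau_u^t$ are independent with distribution function $f$.

### 2.2 The Non-Binary Winner-Take-All Problem

**Definition 2.1 (Valid Output).** A rate vector $r$ is *admissible* if $r_{\max}=\max_i r_i\ge r_0$. An output pattern is *valid* for $r$ if exactly one output $y_i$ fires and $r_i\ge r_{\max}/\kappa$.

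**Definition 2.2 (Non-Binary WTA).** Let $t_c,t_s$ be positive integers and $\delta\in(0,1)$. An SNN solves $\mathcal R$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ if the following holds for every admissible $r\in\mathcal R^n$ and every initial state. With probability at least $1-\delta$, there is a time $t\le t_c$ such that the output is valid at all times $t,\dots,t+t_s$.

This definition lets one valid winner replace another, which only strengthens our lower bounds. Our networks switch at most once during the stability period. When $\mathcal R$ is a fixed finite set, they can be made not to switch at all.

For a continuum of rates, some switching must be allowed. This is an instance of Buridan's principle [Lam12].

**Lemma 2.3 (Switching Is Unavoidable).** Let $n\ge2$, $\delta\le1/2$ and $(t_c+1)(3/4)^{\lfloor t_s/t_c\rfloor}<1/4$. No SNN solves $[0,1]$-WTA with the added requirement that the output be constant during the stability period.

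*Proof.* Suppose that one does. Over all states in which $y_1$ is the only firing output, let $\beta(r)$ be the largest probability that this output persists for $t_c$ more steps. This function is continuous in $r$.

At $r=(1,0,\dots,0)$, correctness gives $(t_c+1)\beta^{\lfloor t_s/t_c\rfloor}\ge1/2$, so $\beta>3/4$. At $r=(0,1,0,\dots,0)$, it gives $\beta\le1/2$. These vectors are joined by an admissible path through $(1,1,0,\dots,0)$, so $\beta(r)=3/4$ for some admissible $r$.

Start in a maximizing state for this $r$. To succeed, the output must either change by time $t_c$ or persist until time $t_s$. The total probability is at most $1/4+(3/4)^{\lfloor t_s/t_c\rfloor}<1/2$. ∎

### 2.3 Basic Results and Properties of the Model

We describe our networks as *machines*. A machine has one-bit registers and an acyclic circuit of integer threshold gates that reads them. Each register has an update rule, which is an integer threshold function of the registers, gates and inputs, with nonnegative weights on the inputs. A register whose rule reads the inputs is a *sensor*.

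In each *round*, a fresh sample $X\sim\mathbb P_r$ is drawn and all registers are updated together. Some registers hold an index, called the *incumbent*.

**Lemma 2.4 (Simulating a Machine).** Consider a machine with $s$ registers and gates, and circuit depth $D\ge1$. For any $T$ and $\delta$, there is an SNN with sigmoid $f$ and $O(s+D)$ auxiliary neurons that behaves as follows for $T$ steps, from any initial state, except with probability $\delta/2$. After $O(D)$ steps, it performs one round every $D+3$ steps, starting from some register contents. From then on, $y_i$ fires exactly when the incumbent was $i$ at the previous step.

*Proof.* We first use deterministic threshold neurons with weights of either sign.

Let $P=D+3$. The clock consists of neurons $c_1,\dots,c_{P-1}$. Neuron $c_1$ fires if none of them fired at the previous step, and $c_{j+1}$ copies $c_j$. After $P$ steps, $c_1$ fires exactly when it has been silent for the preceding $P-1$ steps. So after $O(P)$ steps it fires once every $P$ steps.

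Use one neuron per gate. For each register $z$, use a neuron $z_{\rm new}$ that computes its update rule, together with
$$z_+\leftarrow z_{\rm new}\wedge c_1,\qquad z_-\leftarrow\neg z_{\rm new}\wedge c_1,\qquad z\leftarrow\mathbf 1[z+z_+-z_-\ge1].$$
If $c_1$ fires at time $t$, then $z$ equals $z_{\rm new}^t$ throughout $[t+2,t+P+1]$. All gates are correct by time $t+2+D=t+P-1$. Thus $z_{\rm new}^{t+P}$ is the correct update on the fresh sample $X^{t+P-1}$. Each output is a conjunction of literals of the incumbent and has no outgoing edges.

To meet the sign restriction, replace every auxiliary neuron by an excitatory and an inhibitory copy with the same incoming weights. The copies agree from time $1$ on.

Finally, lower each integer threshold by $1/2$ and multiply all weights and biases by $\Gamma$. Each firing decision then differs from the deterministic one with probability at most $e^{-\Gamma/2}$. Choose $\Gamma$ large enough for a union bound over all neurons and $T$ steps. ∎

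Fix a positive constant $\Delta\le r_0(1-1/\kappa)/6$. Our machines work in *epochs*, delimited by a cyclic binary counter. Each epoch clears the working registers and computes estimates $\hat r_i$ of the rates.

At the end of an epoch, the incumbent is kept if it is a legal index whose estimate is within $4\Delta$ of the largest. Otherwise it is replaced by an index with the largest estimate.

**Lemma 2.5 (From Estimates to a Winner).** Suppose that epochs have $E$ rounds. Suppose also that, for all $r\in\mathcal R^n$, a complete epoch gives $\max_i|\hat r_i-r_i|\le\Delta$ except with probability $\delta/(2t_s+2)$. Then the simulating SNN solves $\mathcal R$-WTA with $t_c=O(ED)$. Its winner changes at most once in the stability period, and does not change if no rate lies in $[r_{\max}-6\Delta,r_{\max}-2\Delta)$.

*Proof.* Apply Lemma 2.4 with $T=t_c+t_s$. The first complete epoch ends within $2E$ rounds. With probability at least $1-\delta$, the simulation is correct, and this epoch and the next $t_s$ epochs have accurate estimates.

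An incumbent that is kept then has rate at least $r_{\max}-6\Delta\ge r_{\max}/\kappa$. A newly chosen incumbent has rate at least $r_{\max}-2\Delta$. Any incumbent with rate at least $r_{\max}-2\Delta$ is kept. ∎

## 3 A Sublinear-Size Solution to the WTA Problem

> **Theorem 3.1 (Block Network).** Let $k\ge1$ be an integer and $B=k+\lceil\log_2(2nt_s/\delta)\rceil$. There is an SNN with $O(n/k+B^2)$ auxiliary neurons that solves $[0,1]$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ with $t_c=O(4^kB^5)$.

### 3.1 Network Definition

Divide the inputs into $\lceil n/k\rceil$ blocks of size at most $k$. Read the spikes of a block as the binary digits of an integer $V$. The block has one sensor, which computes $\mathbf 1[V\ge\theta]$ using input weights $1,2,\dots,2^{k-1}$. The threshold $\theta$ is stored in binary and shared by all blocks.

The $j$th input of the block satisfies
$$\mathrm{bit}_j(V)=\sum_{\theta=1}^{2^k-1}\big(\mathrm{bit}_j(\theta)-\mathrm{bit}_j(\theta-1)\big)\,\mathbf 1[V\ge\theta]. \tag{2}$$
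To estimate its rate, query each threshold on $N=\Theta(2^kB)$ fresh samples. Add the answers with the coefficients in (2), and regard the total as $N\hat r_i$.

Group the blocks into *lanes* of $B$ blocks each, with the last lane possibly smaller. Lanes work in parallel, and each handles its inputs one at a time. The epoch counter runs through all combinations of a block position, a digit $j$, a threshold and a repetition number. It allows a constant number of rounds for each query and its bookkeeping.

A lane selects the relevant sensor using one gate per block and one OR gate. It stores a running total, its best total so far with the corresponding index, and the incumbent's total if the incumbent belongs to the lane. At the end of the epoch, a binary tree of comparisons combines these records and updates the incumbent.

### 3.2 Completing the Bounds

*Proof of Theorem 3.1.* By (2), each estimate is unbiased. Its total is a sum of fewer than $2^kN$ independent terms, each in an interval of length at most $1$. Hoeffding's inequality gives
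$$\mathbb P[|\hat r_i-r_i|>\Delta]\le2e^{-2\Delta^2N/2^k}\le\frac{\delta}{n(2t_s+2)}$$
when the constant in $N$ is large enough. So Lemma 2.5 applies.

All stored numbers have $O(B)$ bits. Incrementing, decrementing, comparing and copying them takes $O(B)$ gates. There are $O(n/(kB)+1)$ lanes and tree nodes, and $O(n/k+1)$ sensors and selection gates. The shared control has size $O(B^2)$, and the total depth is $O(B^2)$.

The network therefore has $O(n/k+B^2)$ auxiliary neurons. An epoch has $O(Bk2^kN)=O(4^kB^3)$ rounds, which gives the stated time. ∎

## 4 WTA Lower Bounds

> **Theorem 4.1 (Nearly Linear Lower Bound).** There are constants $c,C>0$ such that the following holds for all large $n$. Suppose that an SNN with $\alpha$ auxiliary neurons solves $[0,1]$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ with $\delta\le1/2$.
>
> 1. If $\ln t_s\ge C\ln^2(nt_c)$, then $\alpha+1\ge cn/\ln(nt_c)$.
> 2. If $t_s\ge(nt_c)^C$, then $\alpha+1\ge cn/\ln^3(nt_c)$.

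**Proof Outline.**

1. Lemma 4.2 reduces the theorem to finding two rate vectors with different winners. The auxiliary neurons must behave almost identically on them. For the outputs we need much less: events that are extremely rare on the first must remain rare on the second.
2. Lemma 4.3 assigns each auxiliary neuron a scale below which background spikes hide any change. Its input, rounded to that scale, has small entropy.
3. Lemmas 4.4 and 4.5 establish the output condition for a large family of pairs.
4. A counting argument finds a pair in this family that no auxiliary neuron resolves.

In this section and in Section 5.2, $n$ is large, $\delta\le1/2$, and
$$M=nt_c,\qquad \ell=\ln M.$$
We fix a constant *background rate* $p\in(0,1)$ and write $\bar p=\min(p,1-p)$.

### 4.1 Indistinguishability During the Stability Period

**Lemma 4.2 (Confusable Rates Limit Stability).** Suppose that an SNN solves $\mathcal R$-WTA. Let $r,r'\in\mathcal R^n$ be admissible, with no common valid output. Assume that, for some $\Lambda\ge1$:

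- **(A)** For every $\theta\in\mathbb R^\alpha$, the laws of $(\mathbf 1[w_a\cdot X\ge\theta_a])_a$ under $r$ and $r'$ are within total variation distance $1/(10t_c)$. Here $a$ ranges over the auxiliary neurons.
- **(B)** For every output $y$, each $v\in\{w_y,-w_y\}$ and every $\theta\in\mathbb R$,
$$\mathbb P_{r'}[v\cdot X\ge\theta]\le M^{-2}+\Lambda\,\mathbb P_r[v\cdot X\ge\theta].$$

Then $t_s\le100M^2\Lambda$.

*Proof.* We may assume $t_s\ge t_c$. Let $\Pi,\Pi'$ be the transition kernels under $r,r'$. Let $G$ be the set of states whose output is valid for $r$, and put $h(z)=\Pi(z,G^c)$.

**Step 1: the next output is nearly determined.** Fix a state $z$ and let $Y$ be the next output pattern. We claim that, under $r$, there is an index $i$ with
$$\mathbb P[Y\ne e_i]\le3nh(z),$$
where $e_i$ is the $i$th unit vector. This is trivial if $h(z)>1/2$. Otherwise some $y_i$ fires with probability at least $1/(2n)$.

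By (1), the events "$y_i$ fires" and "another output fires" are increasing in the independent variables $X_j$ and $-\tau_u$. Harris's inequality [Har60] states that such events are nonnegatively correlated. Their intersection has probability at most $h(z)$, so another output fires with probability at most $2nh(z)$. The probability that no output fires is at most $h(z)$. This proves the claim.

**Step 2: comparing one step.** Since $X$ takes finitely many values, (B) applies both to $\{w_y\cdot X\ge\theta\}$ and to its complement. Average over $\tau_y$ and sum over the outputs. Under $r'$, we obtain $\mathbb P[Y\ne e_i]\le nM^{-2}+3n^2\Lambda h(z)$. Averaging (A) over the random thresholds then gives
$$d_{TV}\big(\Pi(z,\cdot),\Pi'(z,\cdot)\big)\le\frac1{10t_c}+\frac n{M^2}+6n^2\Lambda h(z). \tag{3}$$

**Step 3: a very stable state.** Let $\zeta$ be the least probability, over initial states in $G$, of leaving $G$ within $t_c$ steps under $r$. Correctness and the Markov property give $(t_c+1)(1-\zeta)^{\lfloor t_s/t_c\rfloor}\ge1/2$. Hence
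$$\zeta\le\frac{\ln(2t_c+2)}{\lfloor t_s/t_c\rfloor}\le\frac{4t_c^2}{t_s}.$$

**Step 4: coupling.** Start both chains in a state attaining $\zeta$. Couple each step optimally for as long as they agree. For the chain under $r$,
$$\sum_{t<t_c}\mathbb E\big[\mathbf 1[Z^0,\dots,Z^t\in G]\,h(Z^t)\big]=\zeta .$$
By (3), the probability that the chains separate or leave $G$ by time $t_c$ is at most
$$\frac1{10}+\frac1M+7n^2\Lambda\zeta\le\frac15+\frac{28M^2\Lambda}{t_s}.$$
If $t_s>100M^2\Lambda$, this is less than $1/2$. Then, with probability greater than $1/2$, the chain under $r'$ stays in $G$ through time $t_c$. No state in $G$ is valid for $r'$, which contradicts correctness. ∎

### 4.2 The Auxiliary Neurons

Weights may be arbitrary real numbers, so a single weighted sum can encode the entire input pattern. The next lemma limits how much of this information a threshold can use.

**Lemma 4.3 (Resolution of a Neuron).** For every $w\in\mathbb R^n$ there is a scale $s>0$ with the following properties.

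1. Every random $\xi\in\{0,1\}^n$ with independent coordinates satisfies $H(\lfloor w\cdot\xi/s\rfloor)\le C\ell$.
2. Either distinct subset sums of $w$ differ by more than $s$, or
$$\mathbb E_S\ \sup_\theta\ \mathbb P\Big[\Big|\sum_{j\notin S}w_jX_j-\theta\Big|\le s\Big]\le e^\pi M^{-7}.$$
Here the $X_j$ are independent $\mathrm{Bernoulli}(p)$ variables, and $S$ contains each index independently with probability $1/4$.

*Proof.* Let $g_1,\dots,g_n$ be independent integers with $\mathbb P[g_j=k]\propto\beta^{k^2}$. Choose the constant $\beta\in(0,1)$ so that $\mathbb Eg_1^2\le\frac34p(1-p)$. Define
$$F_s(z)=\mathbb E\exp\big(-\pi(w\cdot g+z)^2/s^2\big).$$

The value $F_s(0)$ is continuous in $s$ and tends to $1$ as $s\to\infty$. If it equals $M^{-7}$ for some $s$, choose that $s$. Otherwise it always exceeds $M^{-7}$, and we choose $s$ smaller than every gap between distinct subset sums. Rescale so that $s=1$, and write $F=F_1$. In both cases $F(0)\ge M^{-7}$.

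**Step 1: Fourier representation.** Put $\chi(u)=1-\cos2\pi u$ and $\psi(u)=\mathbb E\cos(2\pi ug_1)$. Since $\chi(ku)\le k^2\chi(u)$ for integers $k$,
$$2\,\mathbb P[g_1=1]\,\chi(u)\le1-\psi(u)\le\tfrac34p(1-p)\chi(u)<1. \tag{4}$$
Let $\omega$ have density $e^{-\pi\omega^2}$, and let $\Phi(\omega)=\prod_j\psi(\omega w_j)>0$. Then
$$F(z)=\mathbb E_\omega[\Phi(\omega)\cos2\pi\omega z].$$
In particular, $\varphi(z)=\ln(F(0)/F(z))$ is even and nonnegative.

**Step 2: anticoncentration.** We have $|\mathbb Ee^{2\pi iuX_j}|\le1-p(1-p)\chi(u)$ and $\mathbf 1[|z|\le1]\le e^\pi e^{-\pi z^2}$. So, for fixed $S$, the supremum in property 2 is at most
$$e^\pi\,\mathbb E_\omega\prod_{j\notin S}\big(1-p(1-p)\chi(\omega w_j)\big).$$
Averaging over $S$ turns the product into $\prod_j(1-\frac34p(1-p)\chi(\omega w_j))$, which is at most $\Phi(\omega)$ by (4). The average is thus at most $e^\pi F(0)$. Our choice of scale now gives property 2.

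**Step 3: the total cost of single shifts.** Let $\nu$ be the law of $\omega$ reweighted by $\Phi/F(0)$. By Jensen's inequality,
$$\mathbb E_\nu\ln(1/\Phi)\le\ln(1/F(0))\le7\ell.$$
Also $\ln(1/\Phi)\ge c\sum_j\chi(\omega w_j)$ by (4), and $\mathbb E_\nu\chi(\omega w_j)=1-F(w_j)/F(0)$. Therefore $\sum_j(1-F(w_j)/F(0))\le C\ell$.

Shift $g_j$ by $\pm1$ in the definition of $F$, and use $\frac12(\beta^{(k-1)^2}+\beta^{(k+1)^2})\ge\beta^{k^2+1}$. This gives $F(w_j)=\frac12(F(w_j)+F(-w_j))\ge\beta F(0)$. Since $\ln(1/u)\le(1-u)/\beta$ for $u\in[\beta,1]$, we conclude that
$$\sum_j\varphi(w_j)\le C\ell. \tag{5}$$

**Step 4: a parallelogram inequality.** We claim that, for all real $a,b$,
$$\varphi(a+b)+\varphi(a-b)\le2\varphi(a)+2\varphi(b). \tag{6}$$
This is the inequality of [RS17], and we recall its proof. Write $F(a)F(b)$ as a sum over $g,g'\in\mathbb Z^n$. Substitute $k=g+g'$ and $k'=g-g'$, which range over all pairs that are congruent modulo $2$. We get $F(a)F(b)=\langle\Psi(a+b),\Psi(a-b)\rangle$, where, up to a fixed normalizing factor,
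$$\Psi(z)_e=\sum_{k\equiv e\ (\mathrm{mod}\ 2)}\beta^{\|k\|_2^2/2}\exp\big(-\pi(w\cdot k+z)^2/2\big),\qquad e\in\{0,1\}^n.$$
The case $b=0$ gives $\|\Psi(z)\|_2^2=F(z)F(0)$. By Cauchy–Schwarz, $F(a)^2F(b)^2\le F(a+b)F(a-b)F(0)^2$, which is (6).

**Step 5: entropy.** Let $\xi'$ be an independent copy of $\xi$. The coordinates of $\xi-\xi'$ are independent and symmetric in $\{-1,0,1\}$. Applying (6) one coordinate at a time, and then (5), gives $\mathbb E\varphi(w\cdot(\xi-\xi'))\le C\ell$. So there is a number $z_0$ with $\mathbb E\varphi(w\cdot\xi-z_0)\le C\ell$.

For $k\in\mathbb Z$, put $Q_k=\sup_{z\in[k,k+1)}F(z-z_0)$. Since $F$ is an average of translates of $e^{-\pi z^2}$,
$$\sum_kQ_k\le1+2\sum_{j\ge0}e^{-\pi j^2}<4.$$
For $J=\lfloor w\cdot\xi\rfloor$, Gibbs' inequality now gives
$$H(J)\le\mathbb E\ln\frac4{Q_J}\le\ln4+\ln\frac1{F(0)}+\mathbb E\varphi(w\cdot\xi-z_0)\le C\ell. \qquad ∎$$

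For each auxiliary neuron $a$, let $s_a$ be the scale of $w_a$. Call $a$ *exact* if the first alternative in property 2 holds, and *coarse* otherwise.

### 4.3 The Output Neurons

There are too many outputs to treat by counting, and a silent output could serve as an alarm that fires when the rates change. We show that an alarm which is quiet enough for long stability misses most changes.

Let $L=\lceil C_1\ell\rceil$, where the constant $C_1\ge24$ is fixed in Lemma 4.5. Assume that $L\le n$ and $\alpha\le n$. Both will hold in every application.

The *head* $H_y$ of an output $y$ consists of $L$ inputs with the largest weights in $w_y$. The other inputs form its *tail*. Let $\bar w_y$ be the smallest head weight. Given a set $S$ of inputs, let $\sigma_y$ and $\sigma'_y$ be the Euclidean norms of the tail weights inside and outside $S$, respectively.

**Lemma 4.4 (A Good Set of Inputs).** There is a set $S$ of at least $n/8$ inputs with the following properties.

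1. Every output $y$ has $|H_y\cap S|\le L/2$ and $\sigma_y\le\sigma'_y+3\bar w_y\sqrt\ell$.
2. If $r_j=p$ for all $j\notin S$, then $\mathbb P_r[|w_a\cdot X-\theta|\le s_a]\le M^{-5}$ for every coarse $a$ and every $\theta$.

*Proof.* Include each input independently with probability $1/4$. The size bound holds with probability $1-o(1)$. By Hoeffding's inequality, each head condition fails with probability at most $e^{-L/8}\le M^{-3}$.

The norm condition is trivial if $\bar w_y=0$. Otherwise, since all tail weights are at most $\bar w_y$,
$$\mathbb E\,e^{\sigma_y^2/\bar w_y^2}\le\exp\Big(\frac{e-1}4\cdot\frac{\sigma_y^2+\sigma_y'^2}{\bar w_y^2}\Big),$$
where $\sigma_y^2+\sigma_y'^2$ does not depend on $S$. Except with probability $M^{-3}$, we therefore have $\sigma_y^2\le\frac12(\sigma_y^2+\sigma_y'^2)+3\bar w_y^2\ell$. This implies the norm condition.

For property 2, condition on the inputs in $S$. By Lemma 4.3 and Markov's inequality, it fails for a given $a$ with probability at most $e^\pi M^{-2}$. All the failure probabilities sum to $o(1)$. ∎

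Fix such a set $S$. Let $\lambda\in\{-1,0,1\}^n$ be supported on $S$, and let $0<r_-<r_+<1$. The corresponding *swap pair* is
$$(r_j,r'_j)=\begin{cases}(r_+,r_-)&\text{if }\lambda_j=1,\\ (r_-,r_+)&\text{if }\lambda_j=-1,\\ (p,p)&\text{if }\lambda_j=0.\end{cases}$$
Call $\lambda$ *balanced* if $|\sum_{j\notin H_y}w_{y,j}\lambda_j|\le4\sigma_y\sqrt\ell$ for every output $y$.

Balanced vectors are plentiful. For $S'\subseteq S$, call $x\in\{0,1\}^{S'}$ *typical* if
$$\Big|\sum_{j\in S'\setminus H_y}w_{y,j}\big(x_j-\tfrac12\big)\Big|\le2\sigma_y\sqrt\ell\qquad\text{for every output }y.$$
By Hoeffding's inequality, the typical vectors form a fraction at least $1-2nM^{-8}\ge1/2$ of $\{0,1\}^{S'}$. The difference of two typical vectors is balanced.

**Lemma 4.5 (Outputs Miss Balanced Swaps).** Let $\lambda$ be balanced, and suppose that its support meets every head in at most $K$ inputs. Put $\varepsilon=\min(r_-,1-r_+)$. Then the swap pair satisfies condition (B) with $\Lambda=\varepsilon^{-K}M^C$.

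*Proof.* Fix $y$ and $v=\pm w_y$, and drop the subscript $y$. It suffices to find $\theta^*$ with
$$\mathbb P_{r'}[v\cdot X>\theta^*]\le M^{-2}\qquad\text{and}\qquad\mathbb P_r[v\cdot X\ge\theta^*]\ge1/\Lambda.$$
The first bound proves (B) for $\theta>\theta^*$, and the second proves it for $\theta\le\theta^*$.

Write $v\cdot X=V_H+V_S+V_0$, where the three sums are over the head, the tail inside $S$, and the tail outside $S$. Let $V_H^{\max}$ be the largest possible value of $V_H$. Set
$$\theta^*=V_H^{\max}-\tfrac14\bar pL\bar w+\mathbb E_{r'}[V_S+V_0]+2(\sigma+\sigma')\sqrt\ell .$$

**The bound under $r'$.** At least $L/2$ head inputs have rate $p$. Except with probability $e^{-\bar pL/16}$, at least $\bar pL/4$ of them each contribute at least $\bar w$ less than their maximum. This exceptional probability is at most $M^{-4}$ if $C_1\ge64/\bar p$.

The sums $V_S$ and $V_0$ exceed their means by more than $2\sigma\sqrt\ell$ and $2\sigma'\sqrt\ell$, respectively, with probability at most $M^{-8}$ each. This proves the first bound.

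**A deviation of $V_0$.** A centered weighted sum $W$ of independent $\mathrm{Bernoulli}(p)$ variables satisfies $\mathbb EW^4\le C(\mathbb EW^2)^2$. By Hölder's inequality, $\mathbb E\max(W,0)=\frac12\mathbb E|W|\ge c(\mathbb EW^2)^{1/2}$. The Paley–Zygmund inequality then gives constants $c_1,c_2>0$ such that, with probability at least $c_2$, $W$ is at least $c_1$ times the Euclidean norm of its weights.

Let $k=\lceil100\ell/c_1^2\rceil$. Split the terms of $V_0$ into $k$ groups by always adding the next term to a group of least norm. The squared norms of the groups differ by at most $\bar w^2$, so each norm is at least $\sigma'/\sqrt k-\bar w$. By independence,
$$\mathbb P\big[V_0-\mathbb EV_0\ge c_1(\sqrt k\,\sigma'-k\bar w)\big]\ge c_2^k. \tag{7}$$

**The bound under $r$.** Consider three independent events:

- the event in (7);
- $V_H=V_H^{\max}$, which has probability at least $\varepsilon^K\bar p^L$;
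- $V_S\ge\mathbb E_rV_S-2\sigma\sqrt\ell$, which has probability at least $1/2$.

They occur together with probability at least $\varepsilon^KM^{-C}$. Since $\lambda$ is balanced, $|\mathbb E_rV_S-\mathbb E_{r'}V_S|\le4\sigma\sqrt\ell$. So on these events,
$$\begin{aligned}v\cdot X-\theta^*&\ge\tfrac14\bar pL\bar w-8\sigma\sqrt\ell-2\sigma'\sqrt\ell+c_1\sqrt k\,\sigma'-c_1k\bar w\\&\ge\big(c_1\sqrt k-10\sqrt\ell\big)\sigma'+\big(\tfrac14\bar pL-24\ell-c_1k\big)\bar w,\end{aligned}$$
where the second line uses Lemma 4.4. Both terms are nonnegative once $C_1$ is large enough in terms of $p$. ∎

### 4.4 Completing the Lower Bound

*Proof of Theorem 4.1.* Set $p=1/(2\kappa)$. Suppose that the conclusion of one of the two parts fails, with $c$ sufficiently small. Then $\alpha\le n$ and $L\le n$, so Lemma 4.4 supplies a set $S$.

For part 1, let $S'=S$ and $K=L$. For part 2, join two elements of $S$ if they belong to a common head. This graph has at most $nL^2/2$ edges. By Turán's theorem, it has an independent set $S'$ of size at least $n/(128L^2)$. In this case let $K=1$.

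In both cases, $S'$ meets each head in at most $K$ inputs. Also, $(\alpha+1)\ell/|S'|$ is as small a constant as we wish.

Let $x$ be uniform in $\{0,1\}^{S'}$, and define its *signature*
$$\Sigma(x)=\Big(\sum_jx_j,\ \big(\lfloor w_a\cdot x/s_a\rfloor\big)_a\Big).$$
By Lemma 4.3, $H(\Sigma)\le C(\alpha+1)\ell$. If $\Sigma$ were injective on the typical vectors, then revealing whether $x$ is typical would give
$$|S'|\ln2=H(x)\le H(\Sigma)+\ln2+\tfrac12|S'|\ln2,$$
which is false. So two distinct typical vectors $x,x'$ have the same signature.

Their difference $\lambda=x-x'$ is balanced. It is nonzero and has sum zero, so it has entries of both signs. Moreover, $|w_a\cdot\lambda|<s_a$ for every $a$, and hence $w_a\cdot\lambda=0$ for every exact $a$.

Take the swap pair with $r_-=M^{-2}$ and $r_+=1-M^{-2}$. Both vectors are admissible. The valid winners are $\{j:\lambda_j=1\}$ for $r$ and $\{j:\lambda_j=-1\}$ for $r'$. By Lemma 4.5, condition (B) holds with $\Lambda=M^{2K+C}$.

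For condition (A), couple $X\sim\mathbb P_r$ and $X'\sim\mathbb P_{r'}$ so that they agree outside the support of $\lambda$. Except with probability $2nM^{-2}$, we have $X-X'=\lambda$. In that case, every exact neuron receives the same sum from $X$ and $X'$. A coarse neuron can answer differently only if $|w_a\cdot X-\theta_a|\le s_a$. By Lemma 4.4, the distance in (A) is at most
$$2nM^{-2}+nM^{-5}\le\frac1{10t_c}.$$

Lemma 4.2 now gives $t_s\le M^{2K+C}$. This is $e^{O(\ell^2)}$ in part 1 and $M^{O(1)}$ in part 2. It contradicts the hypothesis when the constant in the theorem is large enough. ∎

*Proof of Theorem 1.1.* The hypotheses give $\ln(nt_c)=\Theta(\ln t_c)$ and $\ln t_c\le n^{1/11}$. The lower bound follows from Theorem 4.1.

For the upper bound, apply Theorem 3.1 with $k=\lfloor\frac14\log_2t_c\rfloor$. Then $B=O(\min(n,t_c)^{1/11})$. The convergence time is $O(t_c^{1/2+5/11})$, which is at most $t_c$ for large $n$. The number of auxiliary neurons is $O(n/k+n^{2/11})=O(n/\log t_c)$. ∎

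## 5 Smaller Networks for Rates Bounded Away From One

A nearly saturated input shifts the sums received by the neurons but adds almost nothing to their fluctuations. If such inputs are excluded, the fluctuations carry enough information to recover every rate.

### 5.1 A Construction Using Correlations

> **Theorem 5.1 (Grid Network).** Fix $q<1$ and an integer $d\ge2$, and let $B=\lceil\log_2(2nt_s/\delta)\rceil$. There is an SNN with $O(n^{1/d}+B^2)$ auxiliary neurons that solves $[0,q]$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ with $t_c=O(n^{8d}B^3)$. The implied constants may depend on $d$ and $q$.

*Proof.* Identify the inputs with distinct points of a grid $[m]^d$, where $m\le2n^{1/d}$ is a power of two. For each axis and each coordinate value, one sensor compares the number of spikes in the corresponding slice with an adjustable threshold. There are $dm$ sensors and one threshold per axis.

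Let $V_1,\dots,V_d$ be the spike counts of the $d$ slices through input $i$. Only input $i$ lies in all these slices. Joint cumulants are multilinear, and mixed cumulants of independent variables vanish. So for $j\ge d$, the joint cumulant of $V_1,\dots,V_d$ together with $j-d$ further copies of $V_1$ is $\mathrm{cum}_j(r_i)$, the $j$th cumulant of $\mathrm{Bernoulli}(r_i)$.

**These cumulants determine the rate.** We claim that $u\mapsto(\mathrm{cum}_d(u),\dots,\mathrm{cum}_{3d}(u))$ is injective on $[0,1)$. Suppose that $u$ and $v$ have the same image, and write $A_u(s)=1-u+ue^s$. Then, near $s=0$,
$$\frac{d}{ds}\ln\frac{A_u(s)}{A_v(s)}=\frac{(u-v)e^s}{A_u(s)A_v(s)}=P(s)+O(s^{3d})$$
for a polynomial $P$ of degree at most $d-2$. Thus $(u-v)e^s-P(s)A_u(s)A_v(s)$ vanishes to order $3d$ at zero.

This function is a linear combination of the functions $s^je^{ks}$ with $j\le d-2$ and $k\in\{0,1,2\}$. It therefore solves a linear differential equation with constant coefficients of order $3(d-1)$, and so is identically zero. Its part with $k=0$ is $-(1-u)(1-v)P(s)$. Hence $P=0$ and $u=v$.

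By compactness, the inverse map is uniformly continuous on the image of $[0,q]$. It follows that a small enough constant error in each cumulant determines $r_i$ to within $\Delta$. The machine can find such an estimate as the best match in a fixed finite table.

**Estimating the cumulants.** For $V\in\{0,\dots,n\}$ and an integer $e\ge0$, the function $(V/n)^e$ is a convex combination of the indicators $\mathbf 1[V\ge\theta]$ with $0\le\theta\le n$. Each mixed moment of $V_1/n,\dots,V_d/n$ is thus a convex combination of the $(n+1)^d$ probabilities
$$\mathbb P[V_1\ge\theta_1,\dots,V_d\ge\theta_d].$$
A cumulant of order $j$ is $n^j$ times a fixed polynomial in these moments. So it suffices to estimate each probability to within $cn^{-3d}$. By Hoeffding's inequality, $O(n^{6d}B)$ samples per probability give the confidence required by Lemma 2.5.

The machine handles the inputs and threshold vectors one at a time. It selects the $d$ relevant sensors with $O(dm)$ gates. It keeps one weighted running total for each of the constantly many moments, and records the best estimate, its index and the incumbent's estimate.

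All arithmetic is on $O(B)$-bit integers, and uses circuits of size and depth $O(B^2)$. An epoch has $O(n\cdot n^d\cdot n^{6d}B)=O(n^{8d}B)$ rounds. Lemma 2.5 completes the proof. ∎

### 5.2 A Lower Bound for Two Fixed Rates

> **Theorem 5.2 (Two-Rate Lower Bound).** Fix $0<p<q<1$ with $q>\kappa p$ and $q\ge r_0$. There are constants $c,C>0$ such that the following holds for all large $n$. Suppose that an SNN with $\alpha$ auxiliary neurons solves $\{p,q\}$-$\mathrm{WTA}(n,t_c,t_s,\delta)$ with $\delta\le1/2$ and $t_s\ge(nt_c)^C$. Then:
>
> 1. $(\alpha+1)\,t_c^2\ln(nt_c)\ge cn$.
> 2. $t_c\ge n^{d/4}$, where $d=\Big\lfloor\dfrac{\ln n}{100\ln(\alpha+\ln n)}\Big\rfloor$.

Part 1 shows that polylogarithmic convergence requires nearly linear size even for these inputs. Part 2 shows that polynomial convergence requires $n^{\Omega(1)}$ auxiliary neurons.

We use the set $S$ of Lemma 4.4, and swap pairs with $r_-=p$ and $r_+=q$. Suppose that $\lambda$ is balanced and has entries of both signs. Then the pair is admissible and has no common valid output. Lemma 4.5, with $K=L$, gives (B) with $\Lambda=M^{O(1)}$. By Lemma 4.2, finding such a $\lambda$ that also satisfies (A) contradicts $t_s\ge M^C$.

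Let $v_j=(w_{a,j}/s_a)_a\in\mathbb R^\alpha$. For an integer $d\ge0$, let $U_0,\dots,U_d$ be independent and uniform on $[0,1/(d+1))^\alpha$. Define the *blurred observation*
$$W=\sum_{j=1}^nX_jv_j+U_0+\dots+U_d.$$

For an exact neuron, $W_a$ determines $w_a\cdot X$. For a coarse neuron, $\mathbf 1[s_aW_a\ge\theta_a]$ equals $\mathbf 1[w_a\cdot X\ge\theta_a]$ except with probability $M^{-5}$. So the distance in (A) is at most
$$d_{TV}\big(\mathrm{Law}_r(W),\mathrm{Law}_{r'}(W)\big)+2M^{-4}. \tag{8}$$

**Lemma 5.3 (Independent Sources of Smoothing).** Let $0\le d\le\ln n$ and $1\le m\le n/16$. There are disjoint sets $S',E_0,\dots,E_d\subseteq S$, with $|S'|=m$, such that the following holds. Put $W_k=U_k+\sum_{j\in E_k}X_jv_j$, where these inputs have rate $p$. Then for all $j\in S'$ and all $k$,
$$d_{TV}(W_k,W_k+v_j)\le\eta:=C(d+1)\sqrt{m\alpha\ell/n}.$$

*Proof.* For any set $E$, let $W_E=U_0+\sum_{j\in E}X_jv_j$, with all rates equal to $p$. The differential entropy of a real random variable is at most the entropy of its integer part. Adding the blur changes each integer part by $0$ or $1$. So by Lemma 4.3, each coordinate of $W_E$ has mutual information at most $C\ell+\ln2+\ln(d+1)$ with $X$.

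The coordinates of $W_E$ are independent given $X$, and the $X_j$ are independent. Therefore
$$\sum_{j\in E}I(X_j;W_E)\le I(X;W_E)\le C\alpha\ell.$$
By Pinsker's inequality, for $j\in E$,
$$I(X_j;W_E)\ge2p(1-p)\,d_{TV}\big(W_{E\setminus\{j\}},W_{E\setminus\{j\}}+v_j\big)^2.$$

Choose the disjoint sets uniformly at random, with $|E_k|=\lfloor|S|/(2d+2)\rfloor$. Let $j$ be a random element of $S'$. Given the set $E_k\cup\{j\}$, the element $j$ is uniform in it, and this set has at least $n/(16(d+1))$ elements. So the expected squared distance for the pair $(j,k)$ is at most $C(d+1)\alpha\ell/n$.

Sum over the $m(d+1)$ pairs, and fix a choice of sets for which the sum is at most its expectation. ∎

*Proof of Theorem 5.2, part 1.* Suppose that the inequality fails for a small constant $c$. Then $\alpha\le n$ and $L\le n$. Apply Lemma 5.3 with $d=0$ and $m=2$, and write $S'=\{i,j\}$. The vector $\lambda=e_i-e_j$ is balanced, since each tail weight in $S$ is at most $\sigma_y$.

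Under either $r$ or $r'$, removing the contributions of inputs $i$ and $j$ changes the law of $W$ by at most $2\eta$. So (8) is at most $4\eta+2M^{-4}\le C\sqrt c/t_c+2M^{-4}\le1/(10t_c)$. This gives (A), and hence a contradiction. ∎

*Proof of Theorem 5.2, part 2.* The case $d=0$ is trivial. Suppose that $d\ge1$ and $t_c<n^{d/4}$, and write $A=\alpha+\ln n$. Then
$$A^d\le n^{1/100},\qquad \ell\le\ln^2n\le A^2,\qquad\alpha\ell\le A^3.$$
In particular, $\alpha\le n$ and $L\le n$. Apply Lemma 5.3 with $m=\lceil n^{1/10}\rceil$. For large $n$, it gives $\eta\le n^{-2/5}$.

**Step 1: a small basis.** Call $J\subseteq S'$ *separated* if the sums of the $v_j$ over distinct subsets of $J$ differ by more than $M^{-5}$ in the maximum norm. For such a set and uniform $x\in\{0,1\}^J$, the vector $\lfloor M^5\sum_jx_jv_j\rfloor$ determines $x$. By Lemma 4.3, each of its coordinates has entropy at most $C\ell+5\ell$. Hence $|J|\le C\alpha\ell$.

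Fix a maximal separated set $J$, and let $D=|J|$. For large $n$, we have $D+1\le A^4\le n^{1/25}$. By maximality, each $j\in S'$ has a vector $c_j\in\{-1,0,1\}^J$ with
$$\Big\|v_j-\sum_{b\in J}c_{j,b}v_b\Big\|_\infty\le M^{-5}.$$
In the definition of $W$, replace each $v_j$ with $j\in S'$ by this approximation. Because of the blur $U_0$, the law changes by at most $\alpha(d+1)mM^{-5}\le M^{-4}$. The modified observation is
$$\widetilde W=\sum_{b\in J}\xi_bv_b+W_0+\dots+W_d+W_{\rm rest},\qquad \xi=\sum_{j\in S'}X_jc_j\in\{-m,\dots,m\}^J.$$
Here $W_{\rm rest}$ is the contribution of the remaining inputs. The variables $\xi,W_0,\dots,W_d,W_{\rm rest}$ are independent.

**Step 2: matching moments.** For $x\in\{0,1\}^{S'}$, record $\sum_jx_jP(c_j)$ for every monomial $P$ of degree at most $d$ in $D$ variables. This is a list of at most $(D+1)^d\le A^{4d}\le n^{1/25}$ integers in $[-m,m]$. There are fewer than $2^{m-1}$ possible lists, so two distinct typical vectors have the same list.

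Their difference $\lambda$ is balanced and satisfies $\sum_j\lambda_jP(c_j)=0$ for all these monomials. The case $P=1$ shows that $\lambda$ has entries of both signs. Let $r,r'$ be its swap pair.

The joint cumulant of $\xi$ indexed by a monomial $P$ of degree $k$ is $\sum_j\mathrm{cum}_k(r_j)P(c_j)$. For $1\le k\le d$, its values under $r$ and $r'$ differ by
$$\big(\mathrm{cum}_k(q)-\mathrm{cum}_k(p)\big)\sum_j\lambda_jP(c_j)=0.$$
So $\xi$ has the same moments of degree at most $d$ under $r$ and $r'$. The other variables in $\widetilde W$ have the same laws under both.

**Step 3: a discrete Taylor expansion.** Fix a measurable set $\mathcal E\subseteq\mathbb R^\alpha$. For $z\in\mathbb Z^J$, define
$$G(z)=\mathbb P\Big[\sum_bz_bv_b+W_0+\dots+W_d+W_{\rm rest}\in\mathcal E\Big],$$
and let $\partial_bG(z)=G(z+e_b)-G(z)$.

In a difference $\partial_{b_0}\cdots\partial_{b_d}G$, let the $k$th difference act on the law of $W_k$. This produces a signed measure of total variation norm at most $2\eta$. That norm is submultiplicative under convolution, so
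$$|\partial_{b_0}\cdots\partial_{b_d}G(z)|\le(2\eta)^{d+1}\qquad\text{for all }z. \tag{9}$$

Any $z\in\{-m,\dots,m\}^J$ is reached from $z_0=(-m,\dots,-m)$ by $R\le2mD$ positive unit steps, in directions $b_1,\dots,b_R$. For $I\subseteq[R]$, write $\partial_I=\prod_{i\in I}\partial_{b_i}$. Grouping the larger subsets by their first $d+1$ elements gives
$$\prod_{i=1}^R(1+\partial_{b_i})=\sum_{|I|\le d}\partial_I+\sum_{|I|=d+1}\partial_I\prod_{i>\max I}(1+\partial_{b_i}).$$

Apply this identity to $G$ at $z_0$. The left side is $G(z)$. The first sum on the right is a polynomial in $z$ of degree at most $d$, since each mixed difference occurs a number of times given by a product of binomial coefficients in $z-z_0$. Each product in the second sum is a translation. By (9), that sum has absolute value at most $(4mD\eta)^{d+1}$.

By Step 2, the polynomial has the same expectation under $r$ and $r'$. Therefore, for large $n$,
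$$\big|\mathbb E_rG(\xi)-\mathbb E_{r'}G(\xi)\big|\le2(4mD\eta)^{d+1}\le2\big(8n^{-0.26}\big)^{d+1}\le n^{-(d+1)/4}.$$
This holds for every $\mathcal E$. So (8) is at most $n^{-(d+1)/4}+4M^{-4}\le1/(10t_c)$. This gives (A), and hence a contradiction. ∎

*Proof of Theorem 1.2.* For the upper bound, apply Theorem 5.1 in dimension $d+1$. Since $B=O(\log^3n)$, the network has at most $n^{1/d}$ auxiliary neurons and convergence time at most $n^{9d}$ for large $n$.

For the lower bound, suppose that $\alpha\le n^{1/d}$ and $t_c<n^{d/500}$. For large $n$ we have $t_s\ge(nt_c)^C$, and the integer in part 2 of Theorem 5.2 is at least $d/100-2$. Hence $t_c\ge n^{d/400-1/2}>n^{d/500}$, a contradiction. ∎

## 6 Discussion and Future Work

In our lower bounds, the expense of non-binary WTA comes from checking a winner while the outputs are committed to displaying it. The proofs use only the representation (1) and the nonnegativity of the input weights. They remain valid if each threshold $\theta_u$ is an arbitrary function of the network's state.

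Several questions remain.

- **Very fast convergence.** For sufficiently large polylogarithmic $t_c$ and $t_s=\lceil e^{\ln^3n}\rceil$, the optimal size is between $\Omega(n/\log n)$ and $O(n/\log\log n)$. Our constructions also lose polylogarithmic factors in time, so they do not settle the size needed at the best possible convergence time.
- **Shorter stability.** For $t_c=n^{\Theta(1)}$ and a sufficiently large polynomial $t_s$, the optimal size is between $\Omega(n/\log^3n)$ and $O(n/\log n)$. We prove no lower bound when $t_s$ is comparable to $t_c$.
- **The exact exponent.** We have not optimized the constants in Theorem 1.2. What is the optimal exponent of $t_c$ as a function of $\log\alpha/\log n$?
- **Relaxed outputs.** Our lower bounds require a valid output at every step of the stability period. If the outputs may fire briefly for other purposes, they can help to check the winner. How much of this activity is needed to reduce the network size?
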